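# Spillover Inference Without the Column-Profile Oracle: Moment Thresholds, Sharp Single-Survey Bounds, and an Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

When only part of a population answers an Aggregated Relational Data (ARD) survey, the counts cannot say which link profiles belong to the treated non-respondents. Tseng (2026a) characterizes the resulting ambiguity in a spillover slope relative to an oracle that reveals the unlabeled profiles. We ask how much of that oracle one survey can supply.

In the sparse logistic model with $r$ individuals and degrees of order $d$, the answer is a list of moments. The $\ell$-th moment of non-respondent activity can be estimated consistently if and only if $d\gg r^{(2\ell-3)/(2\ell-1)}$. New moments therefore arrive at $d=r^{1/3},r^{3/5},r^{5/7},\dots$, and the whole distribution can be recovered only when $d=r^{1-o(1)}$.

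Two results follow when $L$ moments are available. With unrestricted outcome means, we give the sharp oracle-free set of slopes and estimate it consistently. With outcomes linear in expected exposure, the smallest relative error that can be guaranteed for the spillover coefficient is exactly $\varrho/\{\mathsf T_L(\coth M)-1+\varrho\}$, provided at most half of each non-respondent cell is treated. Here $\mathsf T_L$ is the Chebyshev polynomial, $M$ bounds log-activity, and $\varrho$ is the share of treated people who do not respond. This floor holds even for noiseless outcomes.

## 1 Introduction

An ARD survey asks each respondent for the number of contacts they have in each of several trait groups. People who are not interviewed enter the data only through these totals. A spillover regression, however, needs the connections of the *treated* non-respondents.

Tseng (2026a) shows that permuting non-respondents within a trait group preserves the law of the network data, so the spillover slope ranges over a permutation orbit. That orbit is sharp relative to a *column-profile oracle*, which knows every non-respondent's link probabilities but not their names. The paper's feasible procedure replaces the oracle by assuming that non-respondents have the same activity distribution as respondents.

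How much of the oracle is contained in the survey itself? To first order, a count measures only the total activity of a group. But the logistic link saturates, so the curve relating expected counts to a respondent's own activity also depends on the group's higher moments. We determine which of these moments rise above the noise of one network, and what they imply for spillovers.

### 1.1 Position Within Three Literatures

1. **Recovery from ARD.** Breza et al. (2020, 2023) estimate latent-space models and network statistics from counts. Under full participation, Tseng (2026b) separates identification from single-network estimation in a dense model, and Davison and Ward (2026) find the threshold for exact community recovery. Those two papers concern people who report their own counts. The closest result on non-respondents is the oracle bound of Tseng (2026a, Proposition 3.4). We know of no earlier sharp bound that dispenses with the oracle.

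2. **Indistinguishable graphs and Bernoulli sums.** Janson (2010, Corollary 2.13) proves that second-order changes to a link function are invisible when $\sum p_{ij}^3\to0$. Here that condition reads $d\ll r^{1/3}$, so our first threshold occurs at his scale. Roos (2000) and Daskalakis and Papadimitriou (2015) give total variation bounds for Bernoulli sums in terms of power sums of their probabilities. We need a Hellinger bound in terms of *odds*, and derive it from a recursion of Chen, Dempster and Liu (1994).

3. **Moment methods.** The duality between moment matching and polynomial approximation is standard in minimax theory (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Kong and Valiant, 2017). Wu and Yang (2019) use Chebyshev polynomials to count unseen species, and Davezies, D'Haultfœuille and Laage (2021) use moment problems to bound effects in panel logit models. Our estimator draws on subgraph moments (Bickel, Chen and Levina, 2011) and polynomial errors-in-variables regression (Hausman et al., 1991). We borrow these tools. The threshold hierarchy and its consequences for spillovers are the new results.

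### 1.2 Main Contributions

1. **Moment thresholds (Section 3).** We find the degree at which each non-respondent moment becomes estimable. For polynomially sparse graphs we also find its optimal rate, attained in polynomial time.
2. **The sharp single-survey set (Section 4).** We characterize the slopes that one survey cannot exclude. This set can contain both signs when the oracle certifies a positive slope.
3. **An exact minimax constant (Section 5).** Given the oracle, exact linearity of outcomes generically reduces the orbit to a point (Tseng, 2026a, Sections 2.3 and 3.2). Without the oracle a positive worst-case error remains, and we compute it.

### 1.3 Guide to the Paper

Section 2 gives the model and a small example. The information bound and the minimax constant are proved in the main text. Appendix A constructs the estimators, and Appendix B proves the results on identified sets.

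## 2 Setup, Scope, and a Three-Type Example

### 2.1 Observation Model

The roster $[r]$ consists of respondents $\mathcal R$ and non-respondents $\mathcal N$. Trait groups divide $\mathcal N$ into known cells $G_1,\dots,G_K$ of sizes $n_k$. Person $j$ has an observed treatment $z_j\in\{0,1\}$ and fixed, unknown attributes

$$\xi_j=(a_j,\zeta_j)\in\Xi:=\mathcal A\times\{\pm1\},\qquad \mathcal A:=[e^{-M},e^M].$$

We use the logistic model of Tseng (2026a). Undirected edges $A_{ij}$ are independent Bernoulli$(p_{ij})$, with

$$\frac{p_{ij}}{1-p_{ij}}=\delta\,a_ia_je^{\tau\zeta_i\zeta_j},\qquad d:=r\delta. \tag{2.1}$$

Signs are normalized by giving the first respondent sign $+1$. The *network data* are the block $A_{\mathcal R,\mathcal R}$ and the counts $Y_{ik}=\sum_{j\in G_k}A_{ij}$ for $i\in\mathcal R$. Their law is $\mathcal L_\xi$.

We also observe outcomes $y_i=m_i+\varepsilon_i$ for $i\in\mathcal R$. The errors are centered, independent of each other and of $A$, and have bounded variances. Their law does not depend on $\xi$. Expected exposure is $E_i=\sum_{j\ne i}p_{ij}z_j$.

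**Assumption 1 (Sparse sequence).** As $r\to\infty$:

- (A1) $\log r\ll d\ll r$, while $K$, $M>0$ and $\tau>0$ are fixed. The analyst knows $\delta$ and $M$, but not $\tau$.
- (A2) $n_k/r\to w_k>0$, with $\sum_kw_k<1$. The treated share of $G_k$ tends to $q_k$, and $\sum_kw_kq_k>0$.
- (A3) The empirical law of $(a_i,\zeta_i,z_i)$ over $\mathcal R$ converges weakly. Restricted to untreated respondents of either sign, the limit has infinite support.

Non-respondents need not resemble respondents. Treatment may depend on attributes in any way, as it does in the orbit analysis. "Uniformly" will mean uniformly over the non-respondents' attributes. The constants $c,C$ do not depend on $r$ or on those attributes.

### 2.2 Moments and Information Indices

For a measure $\nu$ on $\Xi$, let $\mu_{s,\ell}(\nu)=\int a^\ell\mathbf 1\{\zeta=s\}\,d\nu$. Define the cell moments and the treated sums by

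$$\mu_{k,s,\ell}=\frac1{n_k}\sum_{j\in G_k:\ \zeta_j=s}a_j^\ell,\qquad S_{s,\ell}=\frac1r\sum_{j\in[r]:\ \zeta_j=s}z_ja_j^\ell .$$

For a respondent $i$ of sign $s$ and any fixed $J\ge1$, expanding (2.1) gives

$$\frac{\mathbb EY_{ik}}{n_k\delta}=\sum_{\ell=1}^J(-\delta)^{\ell-1}a_i^\ell\big(e^{\ell\tau}\mu_{k,s,\ell}+e^{-\ell\tau}\mu_{k,-s,\ell}\big)+O(\delta^J), \tag{2.2}$$

$$\frac{E_i}{d}=\sum_{\ell=1}^J(-\delta)^{\ell-1}a_i^\ell\big(e^{\ell\tau}S_{s,\ell}+e^{-\ell\tau}S_{-s,\ell}\big)+O(\delta^J+r^{-1}). \tag{2.3}$$

The information about the $\ell$-th moment will be measured by

$$\mathsf I_\ell:=r^2\delta^{2\ell-1}=d^{2\ell-1}/r^{2\ell-3}.$$

We say that the survey is *in regime $L$* if $\mathsf I_L\to\infty$ and $\mathsf I_{L+1}\to0$.

### 2.3 A Three-Type Example

**Example 2.1 (Two cells that differ at the third moment).** Ignore signs, and take a cell of size $N\asymp r$ with one third of its members treated. In one population the activities $1,5,6$ are equally frequent. In another the activities $2,3,7$ are. The oracle places the mean treated activity in $[1,6]$ for the first and in $[2,7]$ for the second.

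Both triples have sum $12$ and sum of squares $62$. Their sums of cubes are $342$ and $378$. For a respondent with $x=\delta a_i$, the two expected counts thus differ by about $12Nx^3$, against a variance of about $4Nx$. The squared standardized difference is about $36Nx^5$. Summed over respondents, it has order $r^2\delta^5=\mathsf I_3$.

Comparing means therefore fails when $d\ll r^{3/5}$. Proposition 3.2 shows that every other use of the network data fails too.

## 3 Moment Thresholds for a Single Survey

### 3.1 An Information Bound for the Full Count Law

Write $H^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$. This quantity is subadditive over independent observations, and total variation distance is at most $\sqrt2H$.

**Lemma 3.1 (Bernoulli sums with similar odds moments).** Let $b,b'\in[\underline b,1]^N$ and $0<x\le\underline b/36$. Let $P$ and $P'$ be the laws of sums of independent Bernoulli variables with odds $xb_j$ and $xb'_j$. Put

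$$\omega=\frac{12x}{\underline b},\qquad \Delta_\ell=\Big|\frac1N\sum_j\big(b_j^\ell-(b_j')^\ell\big)\Big|,\qquad \Delta=\sum_{\ell\ge1}\omega^{\ell-1}\Delta_\ell .$$

Then $H^2(P,P')\le 6Nx\Delta^2/\underline b^2+2e^{-4Nx}$.

*Proof.* We first show that the log-likelihood ratio is nearly constant. Let $e_y$ be the $y$-th elementary symmetric polynomial, so that $P(y)\propto x^ye_y(b)$. Let $\pi_j(y)$ be the probability that summand $j$ equals one, given that the total is $y$. Then

$$1-\pi_j(y)=\frac{e_y(b_{-j})}{e_y(b)},\qquad \pi_j(y+1)=b_j\{1-\pi_j(y)\}\frac{e_y(b)}{e_{y+1}(b)}.$$

Define $\Sigma_\ell(y)=N^{-1}\sum_jb_j^\ell\{1-\pi_j(y)\}$. Since $\sum_j\pi_j(y+1)=y+1$, we obtain

$$\frac{P(y+1)}{P(y)}=\frac{Nx\,\Sigma_1(y)}{y+1},\qquad \Sigma_\ell(y+1)=\frac1N\sum_jb_j^\ell-\frac{y+1}N\,\frac{\Sigma_{\ell+1}(y)}{\Sigma_1(y)}. \tag{3.1}$$

Let $y_0=\lfloor6Nx\rfloor\le N/6$. For $y\le y_0$ we have $\Sigma_1(y)\ge\underline b(1-y/N)\ge\underline b/2$ and $\Sigma_{\ell+1}(y)\le\Sigma_1(y)$. The same holds for $b'$. Set $D_\ell=\max_{y\le y_0}|\Sigma_\ell(y)-\Sigma_\ell'(y)|\le1$. The difference at $y=0$ is $\Delta_\ell$, and subtracting the two recursions gives

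$$D_\ell\le\Delta_\ell+\omega(D_{\ell+1}+D_1).$$

Iterating yields $D_1\le\Delta+\frac{\omega}{1-\omega}D_1$. As $\omega\le1/3$, it follows that $D_1\le2\Delta$. By (3.1), $\log(P/P')$ is then Lipschitz on $\{0,\dots,y_0\}$ with constant $\kappa=4\Delta/\underline b$.

Now take independent $Y\sim P$ and $Y'\sim P'$. The logarithmic-mean inequality gives $(\sqrt u-\sqrt v)^2\le\frac18(u+v)\log^2(u/v)$. Hence

$$\begin{aligned}H^2\le1-(1-H^2)^2&=\frac12\sum_{y,y'}\Big(\sqrt{P(y)P'(y')}-\sqrt{P(y')P'(y)}\Big)^2\\&\le\frac{\kappa^2}8\,\mathbb E(Y-Y')^2+\mathbb P\{\max(Y,Y')>y_0\}.\end{aligned}$$

The last probability is at most $2e^{-4Nx}$, because $\mathbb Ee^Y\le e^{(e-1)Nx}$ and likewise for $Y'$. Expanding the means in $x$ gives $|\mathbb EY-\mathbb EY'|\le Nx\Delta$. If $Nx\Delta^2\le1$, then $\mathbb E(Y-Y')^2\le3Nx$ and the claim follows. Otherwise the claimed bound exceeds one. ∎

**Proposition 3.2 (Information in one survey).** Suppose $\xi$ and $\xi'$ agree on $\mathcal R$. For all large $r$,

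$$H^2(\mathcal L_\xi,\mathcal L_{\xi'})\le Crd\Big(\sum_{k,s}\sum_{\ell\ge1}(C\delta)^{\ell-1}|\mu_{k,s,\ell}-\mu'_{k,s,\ell}|\Big)^2+Cre^{-cd}. \tag{3.2}$$

*Proof.* The respondent block has the same law in both populations. The counts are independent of it and of each other. Apply Lemma 3.1 to $Y_{ik}$, with $x=\delta a_ie^{M+\tau}$ and $b_j=a_je^{\tau\zeta_i\zeta_j-M-\tau}$. Then $Nx\asymp d$, $\underline b=e^{-2M-2\tau}$, and $\Delta_\ell\le\sum_s|\mu_{k,s,\ell}-\mu'_{k,s,\ell}|$. Sum over $i$ and $k$. ∎

### 3.2 Matching Rates

**Theorem 3.3 (Moment thresholds).** Under Assumption 1, fix $k$, $s$ and $\ell\ge1$.

(i) For every fixed $J\ge\ell$, a polynomial-time estimator based on the network data satisfies, uniformly,

$$\hat\mu_{k,s,\ell}-\mu_{k,s,\ell}=O_p\big(\mathsf I_\ell^{-1/2}+\delta^{J+1-\ell}\big).$$

(ii) For all large $r$, every estimator based on the network data errs by at least $c\min(1,\mathsf I_\ell^{-1/2})$ with probability at least $1/3$, for some choice of non-respondent attributes. This holds even if $\tau$ and the respondents' attributes are known.

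Thus uniformly consistent estimation is possible exactly when $d\gg r^{(2\ell-3)/(2\ell-1)}$. If $d\le r^\gamma$ for some $\gamma<1$, take $J\ge\max\{\ell,1/(1-\gamma)\}$ and clip the estimate to $[0,e^{M\ell}]$. The two bounds then match.

*Proof mechanism (complete proof in Appendix A).* Part (ii) applies (3.2) to populations that first differ at moment $\ell$. Part (i) fits the curve (2.2) to precision $(rd)^{-1/2}$. The difficulty is that each regressor $a_i$ is known only to precision $d^{-1/2}$. We avoid individual estimates and recover the normal equations from factorial powers of degrees.

**Corollary 3.4 (Recovering the oracle's distribution).** The empirical attribute laws of the cells can be estimated uniformly consistently, in Wasserstein distance, from the network data if and only if $d=r^{1-o(1)}$.

*Proof.* If $d=r^{1-o(1)}$, every $\mathsf I_\ell$ diverges. Choose a probability measure $F$ minimizing $\sum_{s,\ell}2^{-\ell}\min\{1,|\mu_{s,\ell}(F)-\hat\mu_{k,s,\ell}|\}$. Polynomials without constant term are dense in $C(\mathcal A)$, so the moment map is injective. Its inverse is uniformly continuous by compactness, which gives consistency. Otherwise some $\mathsf I_\ell$ tends to zero along a subsequence, and Theorem 3.3(ii) applies. ∎

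## 4 The Sharp Oracle-Free Identified Set

### 4.1 From Orbits to Moment Classes

Let $M_Z$ project off the intercept, own treatment and any observed controls. The target of Tseng (2026a) is

$$\theta^\star=\langle M_Zm,E\rangle/\|M_ZE\|_2^2,$$

with $m$ unrestricted. The oracle set $\Theta_I$ collects its values over within-cell permutations of non-respondent attributes, holding $m$ fixed.

Let $V$ be the $|\mathcal R|\times2$ matrix with entries $V_{is}=a_ie^{\tau\zeta_is}$, and let $S=(S_{+,1},S_{-,1})^\top$. By (2.3), $E/d=VS+O(\delta)$ entrywise.

**Assumption 2 (Limits).** The $m_i$ are bounded, $V^\top M_Zm/|\mathcal R|\to g$, and $V^\top M_ZV/|\mathcal R|\to\Gamma\succ0$. The empirical attribute law of cell $k$ converges to a law $F_k$ whose restriction to each sign has infinite support.

It follows that, uniformly,

$$d\,\theta^\star=\vartheta(S)+o(1),\qquad \vartheta(S):=\frac{g^\top S}{S^\top\Gamma S}. \tag{4.1}$$

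By (A2), $S$ stays bounded away from zero.

**Definition 4.1 (Single-survey set).** Let $1\le L\le\infty$. An *$L$-feasible split* of cell $k$ is a pair of nonnegative measures $(\nu_k^1,\nu_k^0)$ on $\Xi$, of masses $q_k$ and $1-q_k$, such that

$$\mu_{s,\ell}(\nu_k^1+\nu_k^0)=\mu_{s,\ell}(F_k)\qquad(s=\pm1,\ 1\le\ell\le L).$$

Let $S^{\mathcal R}$ be the limit of the respondents' contribution to $S$. Define

$$\mathcal S_L=\Big\{S^{\mathcal R}+\sum_kw_k\big(\mu_{+,1}(\nu_k^1),\mu_{-,1}(\nu_k^1)\big)^\top:\text{ each split is }L\text{-feasible}\Big\},\qquad \Theta_L=\vartheta(\mathcal S_L).$$

The set $\mathcal S_L$ is compact and convex, so $\Theta_L$ is a compact interval. Write $d_H$ for Hausdorff distance.

**Theorem 4.2 (Sharpness without the oracle).** Let Assumptions 1 and 2 hold, and let $L<\infty$.

(i) If $\mathsf I_L\to\infty$, there is a set estimator $\widehat\Theta$ such that $\mathbb P(d\theta^\star\in\widehat\Theta)\to1$ uniformly and $d_H(\widehat\Theta,\Theta_L)\to_p0$.

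(ii) Suppose $\mathsf I_{L+1}\to0$, and let $t\in\Theta_L$. By changing only non-respondent attributes, one obtains populations with $d\theta^\star\to t$ whose data laws are at total variation distance $o(1)$ from the true ones.

Appendix B gives the proof. In regime $L$, the survey therefore excludes exactly the slopes outside $\Theta_L$. Applying (ii) at both endpoints also shows that any confidence interval with uniform asymptotic level $1-\alpha$ contains each compact subset of the interior of $\Theta_L$ with probability at least $1-2\alpha-o(1)$.

### 4.2 The Cost of Losing the Oracle

**Proposition 4.3 (Comparison with the orbit).** Under Assumptions 1 and 2:

(i) The rescaled oracle set $d\,\Theta_I$ converges to $\Theta_\infty$ in Hausdorff distance.

(ii) $d_H(\mathcal S_L,\mathcal S_\infty)\le C/L$, with $C$ depending only on $M$. This order is attained in the worst case. Consequently $d_H(\Theta_L,\Theta_\infty)=O(1/L)$.

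(iii) Suppose both coordinates of $S^{\mathcal R}$ are positive, and some $F_k$ is atomless with $0<q_k<\min_sF_k(\zeta=s)$. For every finite $L$, there are bounded outcome means for which $\min\Theta_\infty>0>\min\Theta_L$.

In case (iii), the sorting test of Tseng (2026a, Theorem 3.7), run on the true probabilities and means, certifies a positive slope for large $r$. Yet a survey in regime $L$ cannot establish that sign.

The oracle-free version of the test asks whether $\min_{S\in\mathcal S_L}g^\top S>0$. Truncated moment sequences on an interval are described by positive semidefinite Hankel matrices (Karlin and Studden, 1966). The test is thus a semidefinite program whose size depends only on $K$ and $L$.

## 5 Linear Outcomes and the Exact Minimax Constant

Suppose now that

$$m_i=\beta_0+\beta_1z_i+\beta E_i. \tag{5.1}$$

The coefficients are bounded and may depend on $r$, and $|\beta|$ is bounded away from zero. Outcomes now carry information about the treated. By (2.3), they reveal $\beta$ times the first $L$ moments of treated activity. The zeroth moment is the number of treated people, which is known. Recovering $\beta$ is thus a problem of extrapolation from moments $1,\dots,L$ to moment zero.

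Let $\varrho\in(0,1]$ be the limiting share of treated people who are non-respondents. Let $\mathsf T_L$ be the Chebyshev polynomial of the first kind, and put

$$\mathsf C_L=\mathsf T_L(\coth M),\qquad \mathsf e_L=\frac{\varrho}{\mathsf C_L-1+\varrho},\qquad \mathsf P_L(a)=1-\frac1{\mathsf C_L}\mathsf T_L\Big(\frac{\cosh M-a}{\sinh M}\Big).$$

Then $\mathsf C_L$ grows exponentially in $L$, and

$$\mathsf P_L(0)=0,\qquad |\mathsf P_L-1|\le1/\mathsf C_L\ \text{ on }\mathcal A. \tag{5.2}$$

**Theorem 5.1 (Exact error floor).** Fix a sequence of rosters and treatments compatible with Assumption 1.

(i) If $\mathsf I_L\to\infty$, a polynomial-time estimator satisfies $|\hat\beta_L/\beta-1|\le\mathsf e_L+o_p(1)$ along every population sequence obeying Assumption 1 and (5.1).

(ii) Suppose $\mathsf I_{L+1}\to0$ and at most half of each cell is treated. For every $e<\mathsf e_L$ there are two such sequences for which every estimator satisfies $\mathbb P(|\hat\beta/\beta-1|>e)\ge1/2-o(1)$ under at least one of them. This holds even with noiseless outcomes, and even if each cell's unlabeled attributes are revealed.

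*Proof of (i).* Appendix A.3 gives consistent estimators of $\beta S_{s,\ell}$ for $1\le\ell\le L$, and of the respondents' contributions to $S_{s,\ell}$. Since $\mathsf P_L$ has no constant term, we can consistently estimate

$$\frac{\beta\sum_{j\in[r]}z_j\mathsf P_L(a_j)}{\sum_{j\in\mathcal R}z_j\mathsf P_L(a_j)+\sum_{j\in\mathcal N}z_j}.$$

Call the estimate $\hat\beta_L$. By (5.2), the relative difference between this ratio and $\beta$ is at most

$$\frac{\varrho/\mathsf C_L}{(1-\varrho)(1-1/\mathsf C_L)+\varrho}+o(1)=\mathsf e_L+o(1).\qquad∎$$

*Proof of (ii).* Fix $0<M'<M$ and write $\mathsf C=\mathsf T_L(\coth M')$.

*Step 1: two laws with proportional moments.* Let $t_j=\cosh M'-\sinh M'\cos(j\pi/L)$ for $0\le j\le L$. These points increase from $e^{-M'}$ to $e^{M'}$. Lagrange interpolation gives $Q(0)=\sum_j\gamma_jQ(t_j)$ for every polynomial of degree at most $L$, where $\gamma_j=\prod_{i\ne j}t_i/(t_i-t_j)$ has sign $(-1)^j$.

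Taking $Q=1$ gives $\sum\gamma_j=1$. Taking the rescaled Chebyshev polynomial gives $\sum|\gamma_j|=\mathsf C$. The positive and negative weights therefore have total masses $(\mathsf C+1)/2$ and $(\mathsf C-1)/2$. Normalize them to probability laws $\Lambda$ and $\Lambda'$. Taking $Q(a)=a^\ell$ gives

$$\int a^\ell\,d\Lambda'=\frac{\mathsf C+1}{\mathsf C-1}\int a^\ell\,d\Lambda\qquad(1\le\ell\le L). \tag{5.3}$$

*Step 2: a swap that nearly rescales exposure.* Define $\xi$ as follows, rounding frequencies with error $O(1)$.

- Treated respondents, and the treated members of each cell, have sign $+1$ and activity law $\Lambda$.
- In each cell, as many untreated members as there are treated ones have sign $+1$ and activity law $\Lambda'$.
- The other untreated people, in $\mathcal R$ and in each cell, are spread evenly over $[e^{-M'},e^{M'}]\times\{\pm1\}$.

Let $\xi^\pi$ exchange, within each cell, the attributes of the treated members with those of the $\Lambda'$ members. The counts depend only on each cell's multiset of attributes, so $\mathcal L_{\xi^\pi}=\mathcal L_\xi$. This is the swap invariance of Tseng (2026a, Proposition 3.1).

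Let $\varrho_r$ be the finite-sample value of $\varrho$, and let $\lambda_r=1+2\varrho_r/(\mathsf C-1)$. By (5.3), the swap multiplies each $S_{+,\ell}$ with $\ell\le L$ by $\lambda_r+O(1/r)$. Since $E_i\asymp d$, equation (2.3) gives

$$\max_{i\in\mathcal R}\Big|\log\frac{E_i(\xi^\pi)}{\lambda_rE_i(\xi)}\Big|\le\kappa_r:=C(\delta^L+r^{-1}). \tag{5.4}$$

*Step 3: making the rescaling exact.* Keep all signs and non-respondent attributes as in $\xi^\pi$. Regard exposure as a function $E(\alpha)$ of the respondents' log-activities $\alpha\in[-M,M]^{\mathcal R}$, whose current value is $\alpha^0$. Define

$$\Psi_i(\alpha)=\alpha_i-\log E_i(\alpha)+\log\{\lambda_rE_i(\xi)\}.$$

Put $v_{ij}=z_jp_{ij}(1-p_{ij})/E_i$. The Jacobian of $\Psi$ has diagonal entries $1-\sum_{j\in[r]\setminus\{i\}}v_{ij}\ge0$ and off-diagonal entries $-v_{ij}$. Its absolute row sums are therefore $1-\sum_{j\in\mathcal N}v_{ij}$. These are at most $1-c$, because $\varrho>0$.

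Thus $\Psi$ is a contraction in the maximum norm. By (5.4), it maps the ball of radius $\kappa_r/c$ about $\alpha^0$ into itself. For large $r$ this ball lies inside $[-M,M]^{\mathcal R}$. The fixed point defines a population $\xi'$ satisfying Assumption 1, with

$$E_i(\xi')=\lambda_rE_i(\xi)\qquad\text{for every }i\in\mathcal R.$$

*Step 4: indistinguishability.* Set $\beta_0=\beta_1=0$. The populations $(\xi,\beta=1)$ and $(\xi',\beta=1/\lambda_r)$ have identical outcome laws and identical unlabeled cell attributes. Passing from $\xi^\pi$ to $\xi'$ changes each edge's log-odds by $O(\kappa_r)$, at a squared Hellinger cost of $O(\delta\kappa_r^2)$. Hence

$$H^2(\mathcal L_\xi,\mathcal L_{\xi'})=O(r^2\delta\kappa_r^2)=O(\mathsf I_{L+1}+\delta)\to0.$$

No number has relative error at most $e$ for both $1$ and $1/\lambda_r$ when

$$e<\frac{\lambda_r-1}{\lambda_r+1}=\frac{\varrho_r}{\mathsf C-1+\varrho_r}.$$

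If $M'$ is close enough to $M$, this inequality holds for all large $r$. The two failure probabilities then sum to at least $1-o(1)$. ∎

**Corollary 5.2.** If at most half of each cell is treated, an estimator of $\beta$ that is consistent along all these sequences exists if and only if $d=r^{1-o(1)}$.

*Proof.* Necessity follows from part (ii), applied along a subsequence. For sufficiency, let $B_\ell=\{b:|\hat\beta_\ell-b|\le2\mathsf e_\ell|b|\}$. Choose a point in the last nonempty intersection $B_1\cap\dots\cap B_\ell$ with $\ell\le r$. For each fixed $\ell$, that point and $\beta$ both lie in $B_\ell$ with probability tending to one. Finally, $\mathsf e_\ell\to0$. ∎

## 6 Discussion, Guidance, and Remaining Questions

### 6.1 Implications for Applied Work

Table 1 evaluates the error floor when activities vary by a factor of at most $e^2$ and half of the treated do not respond.

**Table 1. The first four regimes, with $M=1$ and $\varrho=1/2$.**

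| Degree range | Moments recovered | Minimax relative error $\mathsf e_L$ |
|---|---|---|
| $\log r\ll d\ll r^{1/3}$ | 1 | 0.615 |
| $r^{1/3}\ll d\ll r^{3/5}$ | 2 | 0.257 |
| $r^{3/5}\ll d\ll r^{5/7}$ | 3 | 0.108 |
| $r^{5/7}\ll d\ll r^{7/9}$ | 4 | 0.048 |

In regime $L$, the network data can check the assumption that non-respondents resemble respondents on only $L$ moments per cell and sign. Reporting $\Theta_L$ beside a fitted orbit shows how much precision comes from the rest of that assumption.

As a rough guide that ignores constants, a village with $r=200$ and $d=14$ has $\mathsf I_2\approx14$ and $\mathsf I_3\approx0.07$. These are approximately the Karnataka dimensions in Tseng (2026a). They support that paper's proposal to ask directly about treated contacts.

### 6.2 Limits of the Results

1. *Critical degrees.* When $\mathsf I_{L+1}\asymp1$, Theorem 3.3 still applies, but we have not determined the minimax constant.
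2. *The link function.* The gains beyond the first moment use the known curvature of the link. Under the multiplicative model $p_{ij}=\delta a_ia_je^{\tau\zeta_i\zeta_j}$, the proof of Theorem 5.1(ii) works with $L=1$ and $\kappa_r=C/r$. The lower bound $\mathsf e_1$ then holds throughout $\log r\ll d\ll r$.
3. *Other designs.* Treatment randomized within cells makes first moments sufficient to estimate $S$, so the lower bounds on slopes do not apply. We do not treat outcomes driven by realized exposure, or surveys that omit $A_{\mathcal R,\mathcal R}$.

**Statement on AI use.** This paper was written by Claude, an AI system. It reports no simulations or data analysis.

## Appendix A. Estimators and Proofs for Section 3

Throughout, $\eta=(rd)^{-1/2}$. Note that $r^{-1}\le\eta$ and $\eta\,\delta^{1-\ell}=\mathsf I_\ell^{-1/2}$.

### A.1 Respondent Signs

**Lemma A.1.** All respondent signs can be recovered in polynomial time, with probability tending to one.

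*Proof.* We use a standard leave-one-out refinement (compare Gao et al., 2018). Write $A$ for $A_{\mathcal R,\mathcal R}$, and let $Q=\delta(a_ia_je^{\tau\zeta_i\zeta_j})_{i,j\in\mathcal R}$.

The range of $Q$ is spanned by the vectors $(a_i\mathbf 1\{\zeta_i=s\})_i$ for $s=\pm1$. In the corresponding orthonormal basis, $Q/d$ converges to a positive definite $2\times2$ matrix with positive entries. Thus its eigenvalues satisfy $\lambda_2(Q)\asymp\lambda_1(Q)-\lambda_2(Q)\asymp d$. Its second unit eigenvector $v$ can be oriented so that $\zeta_iv_i\asymp r^{-1/2}$ for every $i$.

Let $A^{(i)}$ be $A$ with row and column $i$ set to zero. With probability tending to one, all degrees are $O(d)$, and the matrix Bernstein inequality gives $\|A-\mathbb EA\|=O(\sqrt{d\log r})$. Also $\|\mathbb EA-Q\|=O(d\delta)$. So $A$ and every $A^{(i)}$ are within $o(d)$ of $Q$. By the Davis–Kahan theorem, their second unit eigenvectors are all within $o(1)$ of $\pm v$.

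Clip the entries of the eigenvector of $A^{(i)}$ at $\pm(d/\log r)^{1/4}r^{-1/2}$, and call the result $v^{(i)}$. For large $r$, clipping does not increase its distance to $\pm v$. Given $A^{(i)}$, the score $\sum_jA_{ij}v^{(i)}_j$ has mean $\pm\lambda_2v_i+o(d/\sqrt r)$ and variance $O(\delta)$. By Bernstein's inequality, it deviates from its mean by more than $\lambda_2|v_i|/2$ with probability at most $2\exp\{-cd^{3/4}(\log r)^{1/4}\}=o(1/r)$.

This deviation event does not depend on the orientation of $v^{(i)}$. Orient each $v^{(i)}$ to have positive inner product with the second eigenvector of $A$. By a union bound, the signs of the scores equal $\zeta$ up to one global flip, which the normalization fixes. ∎

We may therefore analyze the estimators below as if they used the true sign classes.

### A.2 Polynomial Regression on Latent Activity

Fix a respondent sign class $\mathcal C$, of size $n\asymp r$. Put $u_i=a_ie^{\tau/2}$, so that within-class odds are $\delta u_iu_j$.

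Call observed variables $(Z_i)_{i\in\mathcal C}$ *admissible* if they have bounded means and variances $O(1/d)$, and are independent of each other and of the within-class edges. Bounded deterministic weights are admissible. Define

$$h_t[Z]=\frac1n\sum_{i\in\mathcal C}(\mathbb EZ_i)u_i^t,\qquad h_t=h_t[1].$$

**Lemma A.2.** For fixed integers $t,J\ge0$ and admissible $Z$, the quantity $h_t[Z]$ can be estimated in polynomial time with error $O_p(\eta+\delta^J)$.

*Proof.* Let $X_i$ be the within-class degree of $i$, and set

$$X_i^{[t]}=\frac{X_i(X_i-1)\cdots(X_i-t+1)}{(n\delta)^t},\qquad U_t[Z]=\frac1n\sum_iZ_iX_i^{[t]},\qquad f(u)=\frac1n\sum_{j\in\mathcal C}\frac{uu_j}{1+\delta uu_j}.$$

The falling factorial counts ordered tuples of distinct neighbors, so $\mathbb EX_i^{[t]}=f(u_i)^t+O(1/r)$. Also $\mathbb EX_i^p=O(d^p)$ for each fixed $p$.

The part of $U_t[Z]$ due to $Z_i-\mathbb EZ_i$ is centered and has variance $O(\eta^2)$, by independence. Changing one edge alters the remaining part by an amount with second moment $O((rd)^{-2})$. The edge variances sum to $O(rd)$, so the Efron–Stein inequality bounds the variance of this part by $O(\eta^2)$ as well. Hence

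$$U_t[Z]=\frac1n\sum_i(\mathbb EZ_i)f(u_i)^t+O_p(\eta).$$

For $J\ge1$, substitute $f(u)=\sum_{\ell=1}^J(-\delta)^{\ell-1}h_\ell u^\ell+O(\delta^J)$. This gives

$$U_t[Z]=h_1^t\,h_t[Z]+\delta R+O_p(\eta+\delta^J), \tag{A.1}$$

where $R$ is a fixed polynomial in $\delta$, $h_1,\dots,h_J$ and $h_1[Z],\dots,h_{tJ}[Z]$.

Now use induction on $J$, for all $t$ and $Z$ together. For $J=0$, the estimate zero suffices. For $J\ge1$, inserting the estimates from level $J-1$ recovers $\delta R$ with error $O_p(\eta+\delta^J)$. Equation (A.1) with $t=1$ and $Z=1$ then estimates $h_1^2$. Since $h_1\ge e^{-M}$, we may truncate below at $e^{-2M}$ and take the square root without changing the rate. Solving (A.1) for $h_t[Z]$ completes the step. Each estimate uses only a fixed number of the statistics $U$. ∎

**Lemma A.3.** Suppose $Z$ is admissible, $J\ge1$, and $\mathbb EZ_i=\sum_{\ell=0}^Jc_\ell u_i^\ell+O(\delta^J+r^{-1})$ for untreated $i\in\mathcal C$, with bounded coefficients. Then each $c_\ell$ can be estimated with error $O_p(\eta+\delta^J)$.

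*Proof.* Let $\chi_i=1-z_i$. For $0\le t\le J$,

$$h_t[\chi Z]=\sum_{\ell=0}^Jh_{t+\ell}[\chi]\,c_\ell+O(\delta^J+r^{-1}).$$

By (A3), the matrix $(h_{t+\ell}[\chi])$ has a positive definite limit. Insert the estimates of Lemma A.2 and solve. ∎

### A.3 Proof of Theorem 3.3(i), and the Outcome Moments

First let $Z_i$ be the number of neighbors of $i$ in the opposite respondent class, divided by $\delta$ times the size of that class. Cross-class odds are $\delta u_iu_je^{-2\tau}$. So the coefficient $c_1$ equals $e^{-2\tau}$ times the opposite class's $h_1$. Lemmas A.2 and A.3 therefore estimate $\tau$ with error $O_p(\eta+\delta^J)$. We can then convert between powers of $u_i$ and powers of $a_i$ at this rate.

Next take $Z_i=Y_{ik}/(n_k\delta)$ in each class. By (2.2), Lemma A.3 estimates

$$\delta^{\ell-1}\big(e^{\ell\tau}\mu_{k,s,\ell}+e^{-\ell\tau}\mu_{k,-s,\ell}\big),\qquad s=\pm1,$$

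with error $O_p(\eta+\delta^J)$. This $2\times2$ system has determinant $2\sinh(2\ell\tau)>0$. Solving it and dividing by $\delta^{\ell-1}$ gives the stated rate. All the bounds are uniform over non-respondent attributes. ∎

Under (5.1), take $Z_i=y_i/d$ and use (2.3) in place of (2.2). The same argument estimates $\beta S_{s,\ell}$ at the same rate. With $J=L$, these estimates are consistent for all $\ell\le L$ when $\mathsf I_L\to\infty$. Finally, Lemma A.2 with $Z_i=z_i$ estimates the respondents' contribution to $S_{s,\ell}$ with error $O_p(\eta+\delta^J)$.

### A.4 Rounding, and Proof of Theorem 3.3(ii)

Let $\nu$ be a measure on $\Xi$ whose mass is a multiple of $1/n_k$. Order $\Xi$ by sign and then by activity, and place atoms of mass $1/n_k$ at successive quantiles of $\nu$. The resulting measure $\nu^\circ$ differs from $\nu$ by at most $2/n_k$ on every interval. Integrating upper tails gives

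$$|\mu_{s,\ell}(\nu^\circ)-\mu_{s,\ell}(\nu)|\le2e^{M\ell}/n_k. \tag{A.2}$$

Let $F$ be uniform on $\Xi$. Let $\psi$ be the Legendre polynomial of degree $\ell$ on $\mathcal A$, scaled so that $|\psi|\le1$. Give $F'$ the density $1+t\psi(a)\mathbf 1\{\zeta=s\}$ with respect to $F$, where $t=c_0\min(1,\mathsf I_\ell^{-1/2})$. Note that $t\gg1/r$.

The two laws share all moments of order below $\ell$. Their $(s,\ell)$ moments differ by a fixed nonzero multiple of $t$. Their moments of any order $j$ differ by at most $te^{Mj}$. Populate cell $k$ by rounding either law, and keep everyone else fixed. By (3.2) and (A.2),

$$H^2\le Crd\,(t\delta^{\ell-1}+r^{-1})^2+o(1)\le Cc_0^2+o(1).$$

For small $c_0$, the total variation distance is at most $1/3$. Le Cam's two-point bound completes the proof. ∎

## Appendix B. Proofs for Section 4

### B.1 Matching Finite-Population Moments

**Lemma B.1.** For finite $L$, every $L$-feasible split of cell $k$ is a limit of pairs $(\nu_r^1,\nu_r^0)$ whose masses are the actual treated and untreated shares of the cell, and whose sum has exactly the moments $\mu_{k,s,\ell}$ for $1\le\ell\le L$.

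*Proof.* Let $\boldsymbol\mu\in\mathbb R^{2L}$ be the moment vector of $F_k$, and let $\boldsymbol\mu_r\to\boldsymbol\mu$ be the finite-population vector. The point $\boldsymbol\mu$ is interior to the convex set of moment vectors of probability laws on $\Xi$. Otherwise a supporting hyperplane would make a nontrivial combination of the functions $a^\ell\mathbf 1\{\zeta=s\}$ constant $F_k$-almost surely. Infinite support on both signs rules this out.

Put $t_r=\|\boldsymbol\mu_r-\boldsymbol\mu\|^{1/2}+1/r$. For large $r$, some probability law $\Lambda_r$ has moment vector $\boldsymbol\mu+(\boldsymbol\mu_r-\boldsymbol\mu)/t_r$. The pair $\big((1-t_r)\nu^1,\ (1-t_r)\nu^0+t_r\Lambda_r\big)$ then has the required total moments. Moving $o(1)$ mass from one component to the other corrects the masses. ∎

### B.2 Proof of Theorem 4.2

*Part (i).* Let $\sigma_r=(\mathsf I_L^{-1/2}+d^{-1/2}+\delta)^{1/2}$, which tends to zero. Appendix A, with $J=L$, estimates $\tau$, the first $L$ cell moments, and the respondents' contribution to $S$, all with error $O_p(\sigma_r^2)$.

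Within each class, set $\hat a_i=e^{-\hat\tau/2}X_i/(n\delta\hat h_1)$. The root mean square error of these estimates is $O_p(d^{-1/2}+\delta)$. Form $\widehat V$ from them, and put

$$\hat g=\widehat V^\top M_Zy/|\mathcal R|,\qquad \widehat\Gamma=\widehat V^\top M_Z\widehat V/|\mathcal R|.$$

The projector $M_Z$ is a contraction, and $V^\top M_Z\varepsilon/|\mathcal R|=O_p(r^{-1/2})$. Hence $\hat g$ and $\widehat\Gamma$ are within $O_p(\sigma_r^2)$ of their finite-population counterparts. Let $\hat\vartheta$ be the corresponding ratio.

Define $\widehat{\mathcal S}$ as in Definition 4.1, using the observed shares, the estimated respondent contribution and the estimated moments. Allow an error of $\sigma_r$ in each moment equation. Let $\widehat\Theta$ be the $\sigma_r$-neighborhood of $\hat\vartheta(\widehat{\mathcal S})$.

With probability tending to one uniformly, every moment estimate is within $\sigma_r$ of its target. On this event the true empirical splits are feasible. The resulting value of $\hat\vartheta$ is within $O_p(\sigma_r^2)$ of $d\theta^\star$, which proves coverage.

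On the same event, the pairs of Lemma B.1 are feasible, so each point of $\mathcal S_L$ is approached by points of $\widehat{\mathcal S}$. Conversely, feasible pairs satisfy the constraints of Definition 4.1 up to $o(1)$. By weak compactness, every sequence of them has a subsequence converging to an $L$-feasible split. Since $\mathcal S_L$ is compact, $d_H(\widehat{\mathcal S},\mathcal S_L)\to_p0$. Uniform convergence of $\hat\vartheta$ near $\mathcal S_L$ finishes the proof.

*Part (ii).* Choose $L$-feasible splits producing $t$, apply Lemma B.1, and round both components as in Appendix A.4. Assign the resulting attributes to the treated and untreated members of each cell. Leave the respondents and $m$ unchanged. By (4.1), $d\theta^\star\to t$.

Moments of order at most $L$ differ from the true ones by $O(1/r)$. Those of order $\ell>L$ differ by at most $e^{M\ell}$. Thus (3.2) gives

$$H^2\le Crd\,(r^{-1}+\delta^L)^2+o(1)=O(\delta+\mathsf I_{L+1})+o(1)\to0.$$

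The outcomes are independent of the network data and have the same law in both populations. ∎

### B.3 Proof of Proposition 4.3

*Part (i).* All moments together determine a law on $\Xi$. So an $\infty$-feasible split amounts to a measure $\nu_k^1\le F_k$ of mass $q_k$. Every weak limit of treated empirical measures along the orbit has this form.

Conversely, given such a measure, partition $\Xi$ into small $F_k$-continuity sets. In each set $B$, mark $n_k\nu_k^1(B)+o(r)$ of the cell's attributes as treated, keeping the correct total. Refining the partition approximates $\nu_k^1$. Now apply (4.1).

*Part (ii).* Let $\phi$ be a 1-Lipschitz function on $\Xi$ that vanishes at some point. By Jackson's theorem, on each sign it is uniformly within $C/L$ of a polynomial of degree at most $\lfloor L/2\rfloor$. Multiply that polynomial by $\mathsf P_{\lceil L/2\rceil}$. By (5.2), the product is still within $C/L$ of $\phi$. It has degree at most $L$ and no constant term.

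Kantorovich duality now gives $W_1(\nu_k^1+\nu_k^0,F_k)\le C/L$ for every $L$-feasible split. Transporting $\nu_k^1$ along an optimal coupling gives a submeasure of $F_k$ of mass $q_k$, with first moments changed by at most $C/L$. Since $\mathcal S_\infty\subseteq\mathcal S_L$, the upper bound follows. The claim for $\Theta_L$ holds because $\vartheta$ is Lipschitz on $\mathcal S_1$.

For the lower bound, we use Cai and Low (2011, Lemma 1) and Bernstein's bound on the approximation of $|x|$. Together they supply two symmetric probability laws on $[-1,1]$ that share their first $L$ moments and whose integrals of $|x|$ differ by at least $c/L$. Average each with the uniform law, map them affinely to $\mathcal A$, and attach an independent fair sign.

Take $K=1$ and $q_1=1/4$. For either activity law $\Lambda$, the largest first coordinate in $\mathcal S_\infty$ comes from treating the upper half of the positive class. It equals

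$$S^{\mathcal R}_++\frac{w_1}4\Big(\cosh M+\int|a-\cosh M|\,d\Lambda\Big).$$

These two values differ by at least $c'/L$. The populations have the same $\mathcal S_L$, which contains both oracle sets. So one of them has $d_H(\mathcal S_L,\mathcal S_\infty)\ge c'/L$.

*Part (iii).* Let $\kappa=\max_{S\in\mathcal S_\infty}S_+/S_-\in(0,\infty)$, and take splits attaining this maximum. In the specified cell, some sign $s$ has positive $\nu_k^1$-mass. It also has positive $\nu_k^0$-mass, because $q_k<F_k(\zeta=s)$.

Both restrictions to sign $s$ are atomless, so their moment matrices are invertible. Hence there are polynomials $\psi_1,\psi_0$ with

$$\int_{\zeta=s}a^\ell\psi_1\,d\nu_k^1=-\int_{\zeta=s}a^\ell\psi_0\,d\nu_k^0=\mathbf 1\{\ell=1\}\qquad(0\le\ell\le L).$$

Multiply the two restrictions by $1+t\psi_1$ and $1+t\psi_0$. For small $|t|$ the split remains $L$-feasible, and $S_s$ moves by $w_kt$. Thus some point of $\mathcal S_L$ has $S_+/S_->\kappa'$ for some $\kappa'>\kappa$.

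Take $g=(-1,\kappa')^\top$ and $m=V\Gamma^{-1}g$. These means are bounded and have the limit $g$ required by Assumption 2. Then $g^\top S$ is positive throughout $\mathcal S_\infty$ and negative at a point of $\mathcal S_L$. ∎
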